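\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal stochastic convex optimization\\ on the Bures manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objectives built from the Wasserstein distance between Gaussians are often convex in the Euclidean sense, while their gradients are bounded only in the Riemannian (Bures) metric. We determine the stochastic oracle complexity of such problems, up to universal constants, on every compact convex set of covariance matrices that contains a nonsingular one. For large $n$, the optimal error after $n$ stochastic gradients with second moment $\sigma^2$ is of order $\sigma\rho/\sqrt n$. Here $\rho$ is the largest mean deviation of a random feasible point, measured in the metric at its own mean. The upper bound holds for all $n$ and for every metric whose dual is concave in the base point. The radius $\rho$ can exceed the Riemannian diameter by a factor of order $\sqrt d$. On a L\"owner interval $[L,U]$, however, the optimal error is of order $\sigma\,d_W(L,U)/\sqrt n$ for every $n$, whatever the dimension and conditioning, and a projection-free method attains it. As an application, we obtain a dimension-free global guarantee for barycenters of matrix-variate Gaussians with two distinct Kronecker factors.
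\end{abstract}

\section{Introduction}
Consider the stochastic problem
\begin{equation}\label{eq:problem}
\min_{x\in\Xc}\ \Phi(x):=\E_\xi[\phi(x,\xi)]
\end{equation}
in a setting where two geometries meet. The compact set $\Xc$ and the function $\Phi$ are convex in the ordinary, Euclidean sense. The stochastic gradients are controlled only in a Riemannian metric, which may degenerate on the boundary of $\Xc$. We assume neither smoothness of $\Phi$ nor convexity of the components $\phi(\cdot,\xi)$.

\citet{ws19} met this situation when they applied stochastic Riemannian Frank-Wolfe methods to Wasserstein barycenters of Gaussians. They noted that the objective is Euclidean convex, proved the same for matrix-variate Gaussians, and confined the barycenter to a L\"owner interval
\[
[L,U]:=\{X: L\preceq X\preceq U\}.
\]
Neither standard theory fits such a problem. The barycenter objective is not geodesically convex in the Bures metric \citep{acgs}, so generic Riemannian guarantees concern stationary points. Its Euclidean gradient blows up near singular matrices, so Euclidean guarantees degrade with the smallest eigenvalue. How many stochastic gradients does global optimization require when convexity comes from one geometry and regularity from the other?

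One might expect the Riemannian diameter of $\Xc$ to decide. We show that the deciding quantity is instead
\begin{equation}\label{eq:rho}
\rho(\Xc):=\sup_Y\ \E\,\norm{Y-\E Y}_{\E Y},
\end{equation}
where $Y$ ranges over random points of $\Xc$ with finitely many values, and $\norm{\cdot}_x$ is the Riemannian norm at $x$.

\subsection{Summary of main contributions}
Let $\Err_n(\Xc,\sigma)$ be the minimax error after $n$ stochastic gradients whose Riemannian norm has second moment at most $\sigma^2$.
\begin{itemize}
\item For the Bures metric and every feasible set $\Xc$ we prove
\[
c_1\,\frac{\sigma\rho(\Xc)}{\sqrt n}\ \le\ \Err_n(\Xc,\sigma)\ \le\ c_2\,\frac{\sigma\rho(\Xc)}{\sqrt n}
\]
with universal constants $c_1,c_2>0$. The upper bound holds for all $n$ and all concave cometrics (Theorem~\ref{thm:upper}). The lower bound holds for $n\ge n_0(\Xc)$ (Theorem~\ref{thm:lower}).
\item On a L\"owner interval, $\rho$ is comparable to the Wasserstein distance between the endpoints, and for all $n\ge1$
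\[
\frac{\sigma\,d_W(L,U)}{12\sqrt n}\ \le\ \Err_n([L,U],\sigma)\ \le\ \frac{24\,\sigma\,d_W(L,U)}{\sqrt n}.
\]
The endpoints need not commute, and $L$ may vanish. The upper bound is attained by a Frank-Wolfe method with a closed-form linear oracle (Theorems~\ref{thm:fw} and~\ref{thm:explicit}).
\item On the unit-trace matrices of size $d$, whose diameter is bounded, the complexity is $\Theta(\sigma^2d/\epsilon^2)$. So a bounded diameter does not give dimension-free rates, while a L\"owner upper bound of bounded trace does.
\item We apply the Frank-Wolfe method to barycenters of the form $X\otimes Y$ (Corollary~\ref{cor:kron}).
\end{itemize}
Table~\ref{tab} lists the resulting complexities.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Feasible set & Method & SFO calls\\
\midrule
$[L,U]$ & Euclidean projected SGD & $O\big(\sigma^2\norm{U-L}_F^2/(\lambda_{\min}(L)\epsilon^2)\big)$\\
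$[L,U]$ & Algorithm~\ref{alg:fw} & $\Theta\big(\sigma^2d_W^2(L,U)/\epsilon^2\big)$\\
$\{X\succeq0,\ \tr X=1\}$ & Algorithm~\ref{alg:general} & $\Theta(\sigma^2d/\epsilon^2)$\\
any $\Xc$ & Algorithm~\ref{alg:general} & $\Theta\big(\sigma^2\rho(\Xc)^2/\epsilon^2\big)$\\
\bottomrule
\end{tabular}
\caption{Stochastic gradients needed for optimality gap $\epsilon$ in the Bures metric. An entry $\Theta$ is matched, for small $\epsilon$, by a lower bound for all algorithms.}
\label{tab}
\end{table}

\subsection{Related work}
For a constant metric, the rate $\sigma\,\mathrm{diam}(\Xc)/\sqrt n$ is classical \citep{ny}. Geodesically convex analogues go back to \citet{zs16}. The method \textsc{Srfw} of \citet{ws19} uses $O(\epsilon^{-4})$ stochastic gradients, requires smoothness, and has a global rate under geodesic convexity. For Bures barycenters, \citet{cmrs}, \citet{acgs} and \citet{afham} prove global rates that depend on a condition number. \citet{fan} treat Euclidean strongly convex objectives on Bures balls.

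The closest general framework is the Riemann-Lipschitz setting of \citet{abm}; see also \citet{lu}. It gives $O(1/\sqrt n)$ rates for mirror descent, provided one has a regularizer whose Bregman divergence dominates $\norm{y-x}_x^2$. For the Bures metric no bounded regularizer has this property, even on the scalar interval $[0,1]$. We need no such regularizer, and we know of no earlier matching bounds for general feasible sets.

Several of our tools are borrowed. Exploration bonuses are standard for bandits \citep{exp3}. Choosing a prediction by a fixed-point argument follows defensive forecasting \citep{vts}, and potentials of subquadratic growth come from parameter-free learning \citep{op}. Solving proximal steps by Frank-Wolfe is the sliding technique of \citet{lz}. Lower bounds based on rarely informative oracles appear in, e.g., \citet{arjevani}. Lemma~\ref{lem:interval} is a Bures analogue of the variance bound of \citet{bd}.

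\section{Background and Notation}

\subsection{Concave cometrics}
Let $\Xc$ be a compact convex subset, not a single point, of a finite-dimensional space with inner product $\ip{\cdot}{\cdot}$. We describe a metric through its dual, which remains finite on the boundary.

\begin{defn}
A \emph{concave cometric} assigns to each $x\in\Xc$ a positive semidefinite quadratic form $g\mapsto|g|_x^2$ such that $x\mapsto|g|_x^2$ is continuous and concave for every $g$. We require that the set $\Xc_+$ of points where the form is definite be nonempty. Put
\[
\norm{v}_x^2:=\sup_g\ \big\{2\ip gv-|g|_x^2\big\},\qquad r(y,x):=\norm{y-x}_x .
\]
\end{defn}

On $\Xc_+$ this is a Riemannian metric with inner product $\ip\cdot\cdot_x$, and $|\nabla f(x)|_x$ is the norm of the Riemannian gradient of $f$. At every point, $|\ip gv|\le|g|_x\norm v_x$ whenever $\norm v_x<\infty$. We write $\rho=\rho(\Xc)$ and assume that it is finite.

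\begin{lem}\label{lem:basic}
Let $u,w,y\in\Xc$.
\begin{enumerate}
\item[(a)] If $x=\theta u+(1-\theta)w$ with $0<\theta\le1$, then $|g|_u^2\le|g|_x^2/\theta$ and $\norm v_x^2\le\norm v_u^2/\theta$.
\item[(b)] The function $x\mapsto r(y,x)^2$ is convex.
\item[(c)] $\norm{u-w}_{(u+w)/2}\le2\rho$, and the segment from $u$ to $w$ has Riemannian length at most $4\rho$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from concavity, nonnegativity and duality. In (b), the function is a supremum of convex functions. For (c), let $Y$ in \eqref{eq:rho} be uniform on $\{u,w\}$. By (a), the speed of the segment at time $t\in(0,1)$ is then at most $2\rho\,(2\min\{t,1-t\})^{-1/2}$, which integrates to $4\rho$.
\end{proof}

\subsection{The Bures manifold}
On real symmetric $d\times d$ matrices with the trace inner product, the \emph{Bures cometric} at $X\succeq0$ is
\[
|G|_X^2=4\tr(GXG).
\]
It is linear in $X$ and definite for $X\succ0$. If $X=VV^\top$, then $|\nabla f(X)|_X$ is the Frobenius norm of the gradient of $V\mapsto f(VV^\top)$. The Riemannian distance is the Wasserstein distance between centered Gaussians \citep{bjl},
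\[
d_W^2(X,Y)=\tr X+\tr Y-2F(X,Y),\qquad F(X,Y):=\tr(Y^{1/2}XY^{1/2})^{1/2}.
\]
For $X\succ0$, the solution $S$ of $SX+XS=2V$ is $S_X(V)=2\int_0^\infty e^{-tX}Ve^{-tX}\,dt$. Diagonalizing $X$ shows that $\ip V{V'}_X=\frac14\tr(S_X(V)V')$. Consequently
\begin{equation}\label{eq:positive}
\ip V{V'}_X\ge0\quad\text{for }V,V'\succeq0,\qquad\qquad \ip XV_X=\tfrac14\tr V .
\end{equation}
We also use the inequality
\begin{equation}\label{eq:dual}
d_W^2(L,U)\ \ge\ \tr\big((I-T)U\big)+\tr\big((I-T^{-1})L\big)\qquad(T\succ0).
\end{equation}
It follows by integrating $\norm{T^{1/2}u-T^{-1/2}v}^2\ge0$ against an optimal coupling of $u\sim\mathcal N(0,U)$ and $v\sim\mathcal N(0,L)$.

\subsection{Oracle models}
\begin{enumerate}
\item \emph{Stochastic first-order oracle (SFO).} A query $x\in\Xc_+$ returns a random vector $G$. Conditionally on the past, $\E|G|_x^2\le\sigma^2$ and $\Phi(y)\ge\Phi(x)+\ip{\E G}{y-x}$ for all $y\in\Xc$. No function values are returned.
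\item \emph{Linear optimization oracle (LO).} Given $G$, it returns a minimizer of $\ip G\cdot$ over $\Xc$. On $[L,U]$ a minimizer is $L+D^{1/2}\Pi D^{1/2}$, where $D=U-L$ and $\Pi$ projects onto the negative eigenspace of $D^{1/2}GD^{1/2}$. This is the Euclidean oracle of \citet{ws17}; we do not use their Riemannian one.
\end{enumerate}
The minimax error $\Err_n(\Xc,\sigma)$ is the infimum, over randomized algorithms that know $\Xc$ and $\sigma$ and make at most $n$ SFO calls, of the worst-case value of $\E\,\Phi(\hat x)-\inf_\Xc\Phi$. Here $\hat x\in\Xc$ is the output, and the worst case is over convex $\Phi:\Xc\to\mathbb R$ and valid oracles.

\section{Algorithms}
Both of our methods run in epochs $j=0,\dots,J-1$, where $J=\lfloor\log_2(n+1)\rfloor$. Epoch $j$ has an \emph{anchor} $a=a_j$ and length $N=2^j$. It selects points $z_1,\dots,z_N\in\Xc$, receives a gradient $G_t$ at $x_t$, and updates the anchor, where
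\begin{equation}\label{eq:epoch}
x_t=\frac{a+z_t}2,\qquad a_{j+1}=\frac1N\sum_{t=1}^Nx_t .
\end{equation}
The output is $a_J$. This takes $2^J-1\le n$ SFO calls, and $2^J\ge n/2$.

By Lemma~\ref{lem:basic}(a), all gradients of an epoch are controlled in one fixed norm: conditionally on the past,
\begin{equation}\label{eq:anchor}
\E|G_t|_a^2\le2\sigma^2 .
\end{equation}
Fix a comparison point $y\in\Xc$ and write
\[
\Delta_j=\Phi(a_j)-\Phi(y),\qquad s_j=r(y,a_j).
\]
The subgradient inequality at $x_t$, evaluated at $(a+y)/2$, and convexity of $\Phi$ give
\begin{equation}\label{eq:progress}
\E[2\Delta_{j+1}-\Delta_j]\ \le\ \frac1N\sum_{t=1}^N\E\ip{G_t}{z_t-y}.
\end{equation}
So an epoch halves the gap, up to a regret term that grows with $s_j$. The difficulty is that $s_j$ may explode as the anchors approach the boundary. Each method therefore adds a bonus that keeps $s_j$ bounded in expectation, although $y$ is unknown.

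\subsection{An optimal method for every convex set}
\begin{theorem}[Upper bound]\label{thm:upper}
For every concave cometric and all $n\ge1$,
\[
\Err_n(\Xc,\sigma)\le4000\,\sigma\rho(\Xc)/\sqrt n .
\]
\end{theorem}

The proof needs three auxiliary results. The first shows that the first moment in \eqref{eq:rho} controls higher moments.

\begin{lem}[Moments]\label{lem:moments}
Let $Y$ be a random point of $\Xc$ with finitely many values and mean $m$. For every event $A$,
\[
\E[r(Y,m);A]\le\tfrac52\,\rho\sqrt{\Pb(A)},\qquad\text{and}\qquad \E\,r(Y,m)^{3/2}\le16\rho^{3/2}.
\]
\end{lem}
\begin{proof}
We may assume $p=\Pb(A)\in(0,1)$. Let $u=\E[Y\mid A]$ and $w=\E[Y\mid A^c]$, so that $m=pu+(1-p)w$. Lemma~\ref{lem:basic}(a) and \eqref{eq:rho}, applied to the conditional law, give
\[
\E\big[\norm{Y-u}_m\mid A\big]\le\rho/\sqrt p .
\]
The point $m$ is also a convex combination that gives $(u+w)/2$ the weight $2\min\{p,1-p\}\ge2p(1-p)$. By Lemma~\ref{lem:basic}(a) and (c),
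\[
\norm{u-m}_m=(1-p)\norm{u-w}_m\le\frac{2(1-p)\rho}{\sqrt{2p(1-p)}}\le\frac{\sqrt2\,\rho}{\sqrt p}.
\]
As $1+\sqrt2\le\frac52$, the first claim follows. With $A=\{r(Y,m)>t\}$ it yields $\Pb(A)\le(5\rho/2t)^2$. Integrating this tail gives $\E\,r(Y,m)^{3/2}\le4(5\rho/2)^{3/2}\le16\rho^{3/2}$.
\end{proof}

\begin{lem}[Averaging]\label{lem:average}
Let $x_1,\dots,x_N\in\Xc_+$ have mean $\bar x$, and let $\bar r=\frac1N\sum_tr(y,x_t)$. Then $r(y,\bar x)\le2\bar r+3\rho$.
\end{lem}
\begin{proof}
The case $\bar r=0$ is trivial. Fix $g$ with $|g|_{\bar x}\le1$. Each of the sequences
\[
\alpha_t=r(y,x_t)/\bar r,\qquad\beta_t=|g|^2_{x_t},\qquad\gamma_t=r(x_t,\bar x)/\rho
\]
has average at most $1$, the second by concavity and the third by \eqref{eq:rho}. Choose $t$ with $\alpha_t+\beta_t+\gamma_t\le3$. Then $\alpha_t\sqrt{\beta_t}\le2$, and
\[
\ip g{y-\bar x}=\ip g{y-x_t}+\ip g{x_t-\bar x}\le\bar r\alpha_t\sqrt{\beta_t}+\rho\gamma_t\le2\bar r+3\rho .\qedhere
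\]
\end{proof}

\begin{lem}[Selection]\label{lem:select}
Let $h:\Xc\times\Xc\to\mathbb R$ be continuous, with $\E\,h(Y,\E Y)\le0$ for every random point $Y$ with finitely many values. Then some $z\in\Xc$ satisfies $h(y,z)\le0$ for all $y\in\Xc$.
\end{lem}
\begin{proof}
The map $z\mapsto\operatorname{conv}\operatorname{argmax}_yh(y,z)$ has nonempty convex values. Its graph is closed, by continuity and Carath\'eodory's theorem. Kakutani's theorem gives a fixed point $z=\E Y$, where $Y$ takes finitely many values, all maximizing $h(\cdot,z)$. Hence $\max_yh(y,z)=\E\,h(Y,z)\le0$.
\end{proof}

We state the method in the \emph{normalized case} $\sigma=1$, $\rho\le1$ and $\Xc=\Xc_+$, in which $r$ is continuous. In an epoch with anchor $a$ and length $N$, put $\eta=N^{-1/2}$ and
\begin{gather*}
s(y)=\norm{y-a}_a,\qquad\psi(y)=\big(1+s(y)^2\big)^{3/4},\qquad\psi_z(y)=\psi(z)+\ip{\nabla\psi(z)}{y-z},\\
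b(y,z)=\frac{60}N\big(r(y,z)^{3/2}-16\big)+\frac2N\big(s(z)-s(y)\big).
\end{gather*}

\begin{algorithm}[ht]
\caption{Anchored method for a general convex set (normalized case)}\label{alg:general}
\begin{algorithmic}[1]
\State Choose $a_0\in\Xc$ with $r(y,a_0)\le1$ for all $y\in\Xc$.
\For{$j=0,\dots,J-1$}
\State $a\gets a_j$,\quad $N\gets2^j$,\quad $u_0\equiv0$.
\For{$t=1,\dots,N$}
\State Choose $z_t\in\Xc$ with $u_{t-1}(y)+b(y,z_t)\le\psi_{z_t}(y)$ for all $y\in\Xc$.
\State Query $G_t$ at $x_t=(a+z_t)/2$.
\State $u_t(y)\gets\psi_{z_t}(y)+\eta\ip{G_t}{z_t-y}-\eta^2|G_t|_a^2\big(1+s(z_t)+s(y)\big)$.
\EndFor
\State $a_{j+1}\gets\frac1N\sum_tx_t$.
\EndFor
\State Output $a_J$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:defined}
The choices in Algorithm~\ref{alg:general} can be made. Every $u_t$ is concave and satisfies $u_t\le\psi$.
\end{lem}
\begin{proof}
Lemma~\ref{lem:select} with $h=r-1$ provides $a_0$. Suppose that $u_{t-1}$ is concave and at most $\psi$, as $u_0$ is. Let
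\[
h(y,z)=u_{t-1}(y)+b(y,z)-\psi_z(y).
\]
If $z=\E Y$, then $\E\,b(Y,z)\le0$ by Lemma~\ref{lem:moments} and convexity of $s$. Also $\E\,u_{t-1}(Y)\le\psi(z)=\E\,\psi_z(Y)$. So Lemma~\ref{lem:select} provides $z_t$. The admissible points form a compact set with closed graph in $(a,z_{t-1},G_{t-1})$, so the lexicographically first one is a measurable choice.

The function $u_t$ is concave because $s$ is convex. With respect to $\ip\cdot\cdot_a$, the Hessian of $\psi$ is at least $\frac34(1+s^2)^{-1/4}\ge\frac34(1+s)^{-1}$. With $K=1+s(z_t)+s(y)$, Taylor's formula therefore gives
\[
\psi(y)-\psi_{z_t}(y)\ \ge\ \frac{\norm{y-z_t}_a^2}{4K}\ \ge\ \eta\ip{G_t}{z_t-y}-\eta^2|G_t|_a^2K .
\]
This says that $u_t\le\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider first the normalized case. Lines 5 and 7 give
\[
u_t(y)-u_{t-1}(y)\ \ge\ b(y,z_t)+\eta\ip{G_t}{z_t-y}-\eta^2|G_t|_a^2\big(1+s(z_t)+s(y)\big).
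\]
Sum over epoch $j$, use $u_N\le\psi$, and take expectations with \eqref{eq:anchor}. The terms in $s(z_t)$ cancel. Writing $q=\frac1N\sum_tr(y,z_t)^{3/2}$, we obtain
\begin{equation}\label{eq:regret}
\eta\sum_t\E\ip{G_t}{z_t-y}+60\,\E q\ \le\ \E[\psi(y)+4s_j]+962\ \le\ 5\,\E s_j^{3/2}+967 ,
\end{equation}
since both $\psi(y)$ and $s_j$ are at most $1+s_j^{3/2}$.

Next we bound $s_{j+1}$ in terms of $q$. Lemma~\ref{lem:basic}(a) and (c) give
\[
r(y,x_t)\le\norm{y-z_t}_{x_t}+\norm{z_t-x_t}_{x_t}\le\sqrt2\,r(y,z_t)+1 .
\]
By Lemma~\ref{lem:average} and Jensen's inequality, $s_{j+1}\le3q^{2/3}+5$. Hence $s_{j+1}^{3/2}\le8q+16$. Inserting this and \eqref{eq:progress} into \eqref{eq:regret} yields
\[
\E\big[2\sqrt N\Delta_{j+1}+7.5\,s_{j+1}^{3/2}\big]\ \le\ \E\big[\sqrt N\Delta_j+5s_j^{3/2}\big]+1087 .
\]
Thus $\Psi_j:=\E[2^{j/2}\Delta_j+5s_j^{3/2}]$ satisfies $\sqrt2\,\Psi_{j+1}\le\Psi_j+1087$. The subgradient inequality at $a_0$ gives $\Delta_0\le s_0\le1$, so $\Psi_0\le6$. By induction $\Psi_J\le2625$, and therefore
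\[
\E\Delta_J\le2625\sqrt{2/n}\le3713/\sqrt n .
\]

In general, multiply the cometric $|\cdot|_x^2$ by $\rho^2$ and divide $\Phi$ by $\sigma\rho$, so that $\sigma=\rho=1$. Fix $x^\circ\in\Xc_+$ and run the method on $\Xc'=(1-\delta)\Xc+\delta x^\circ$. This set lies in $\Xc_+$ and has $\rho(\Xc')\le1$. By convexity and the subgradient inequality at $x^\circ$,
\[
\inf\nolimits_{\Xc'}\Phi\le\inf\nolimits_\Xc\Phi+\delta\max_{y\in\Xc}r(y,x^\circ).
\]
A small $\delta>0$, independent of $\Phi$, makes the last term at most $1/\sqrt n$.
\end{proof}

Theorem~\ref{thm:upper} concerns oracle complexity only: we do not claim that line 5 can be carried out efficiently. On L\"owner intervals the bonus has a linear majorant, and the method becomes explicit.

\subsection{A Frank-Wolfe method for L\"owner intervals}
From now on the cometric is the Bures one. Let $0\preceq L\preceq U$ with $U\succ0$ and $L\ne U$, and put
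\[
C=\tfrac12(L+U),\qquad R=\tfrac12\,d_W(L,U).
\]
Algorithm~\ref{alg:fw} adds to each stochastic gradient a small pull toward $C$, measured in the metric at the query point.

\begin{algorithm}[ht]
\caption{Anchored Frank-Wolfe method}\label{alg:fw}
\begin{algorithmic}[1]
\State $a_0\gets C$.
\For{$j=0,\dots,J-1$}
\State $a\gets a_j$,\quad $N\gets2^j$,\quad $z_1\gets a$.
\For{$t=1,\dots,N$}
\State Query $G_t$ at $x_t=(a+z_t)/2$.
\State $E_t\gets\frac14S_{x_t}(C-x_t)$,\qquad $v_t\gets\frac R{\sigma\sqrt N}G_t-\frac3{2N}E_t$.
\State Run Frank-Wolfe on $\min_{w\in\Xc}\ip{v_t}w+\frac12\norm{w-z_t}_a^2$.
\State Let $z_{t+1}$ be its first iterate with Frank-Wolfe gap at most $R^2/N$.
\EndFor
\State $a_{j+1}\gets\frac1N\sum_tx_t$.
\EndFor
\State Output $a_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm~\ref{alg:fw}]\label{thm:fw}
Let $\Xc\subseteq[L,U]$ be compact and convex with $C\in\Xc$. Algorithm~\ref{alg:fw} makes at most $n$ SFO calls and $O(n^3)$ LO calls, with a universal constant, and
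\[
\E\,\Phi(a_J)-\inf\nolimits_\Xc\Phi\ \le\ 24\,\sigma\,d_W(L,U)/\sqrt n .
\]
\end{theorem}

The geometric input is the following inequality.

\begin{lem}[Variance inequality for intervals]\label{lem:interval}
For $X,Y\in[L,U]$ with $X\succ0$,
\[
\norm{Y-X}_X^2\le2\ip{C-X}{Y-X}_X+R^2 .
\]
\end{lem}
\begin{proof}
Expanding $\ip{Y-L}{U-Y}_X\ge0$, which holds by \eqref{eq:positive}, gives
\[
\norm{Y-X}_X^2\le2\ip{C-X}{Y-X}_X+\ip{X-L}{U-X}_X .
\]
Let $S=S_X(X-L)$. It remains to show that $\tr(S(U-X))\le d_W^2(L,U)$.

We have $S\succeq0$ and $I-S=S_X(L)\succeq0$. For $0<\theta<1$, inequality \eqref{eq:dual} with $T=I-\theta S$ reads
\[
d_W^2(L,U)\ \ge\ \theta\tr\big(S(U-L)\big)-\theta^2\tr\big(S^2T^{-1}L\big).
\]
Since $2L=(I-S)X+X(I-S)$ and $T$ commutes with $S$,
\[
\tr\big(S^2T^{-1}L\big)=\tr\big(S^2T^{-1}(I-S)X\big)\le\tr(S^2X)=\tr\big(S(X-L)\big).
\]
Hence $d_W^2(L,U)\ge\theta\tr(S(U-X))$. Let $\theta\to1$.
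\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
By definition, $\ip{E_t}V=\ip{C-x_t}V_{x_t}$. Apply Lemma~\ref{lem:interval} at $X=x_t$, once with $Y=y$ and once with $Y=a$, and add. Since $a-x_t=x_t-z_t$, this gives
\begin{equation}\label{eq:bonus}
\ip{E_t}{y-z_t}\ \ge\ \tfrac12\,r(y,x_t)^2-R^2 .
\end{equation}
At $X=C$ the lemma shows that $\norm{Y-C}_C\le R$ on $[L,U]$. By \eqref{eq:epoch}, the anchor is a convex combination of points of $\Xc$ in which $C$ has weight $1/N$. In $x_t$ it has weight $1/(2N)$. So all queries are positive definite, and Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:size}
|E_t|_a^2\le2|E_t|_{x_t}^2=2\norm{C-x_t}_{x_t}^2\le4NR^2,\qquad\max_{w,w'\in\Xc}\norm{w-w'}_a^2\le4NR^2 .
\end{equation}

The stopping rule implies $\ip{v_t}{z_{t+1}-y}+\ip{z_{t+1}-z_t}{z_{t+1}-y}_a\le R^2/N$. Expanding the second term and using Young's inequality,
\[
\ip{v_t}{z_t-y}\le\tfrac12\norm{y-z_t}_a^2-\tfrac12\norm{y-z_{t+1}}_a^2+\tfrac12|v_t|_a^2+R^2/N .
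\]
By \eqref{eq:anchor} and \eqref{eq:size}, $\frac12\E|v_t|_a^2\le(2+9)R^2/N$. Summing over the epoch gives
\[
\sum_t\E\ip{v_t}{z_t-y}\le\tfrac12\E s_j^2+12R^2 .
\]
Bound the left side from below by \eqref{eq:progress}, \eqref{eq:bonus} and Lemma~\ref{lem:basic}(b). The result is
\[
\frac{R\sqrt N}\sigma\,\E[2\Delta_{j+1}-\Delta_j]+\tfrac34\E s_{j+1}^2\ \le\ \tfrac12\E s_j^2+13.5R^2 .
\]
Thus $\Psi_j:=\E[(R/\sigma)2^{j/2}\Delta_j+\frac12s_j^2]$ satisfies $\sqrt2\,\Psi_{j+1}\le\Psi_j+13.5R^2$. Since $s_0\le R$ and $\Delta_0\le\sigma R$, induction gives $\Psi_J\le33R^2$. Hence
\[
\E\Delta_J\le33\,\sigma R\sqrt{2/n}\le24\,\sigma\,d_W(L,U)/\sqrt n .
\]

Within $K\ge2$ steps of size $2/(k+2)$, Frank-Wolfe reaches a gap of at most $27M/(4(K+2))$, where $M$ is the curvature constant \citep[Theorem~2]{jaggi}. In line 7, $M$ is the squared diameter of $\Xc$ in $\norm\cdot_a$. By \eqref{eq:size}, $27N^2$ steps suffice, so the total is $O(n^3)$.
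\end{proof}

\begin{cor}\label{cor:radius}
$\frac14d_W(L,U)\le\rho([L,U])\le\frac12d_W(L,U)$. In particular, $\rho$ is finite on every compact convex set of covariance matrices.
\end{cor}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:basic}(c). For the upper bound, take expectations in Lemma~\ref{lem:interval} at $X=\E Y$. If $X$ is singular, first add $\delta I$ to $L$, $U$ and $Y$. Then use that $\norm V_{X+\delta I}$ increases to $\norm V_X$ as $\delta\downarrow0$.
\end{proof}

\section{Lower bounds}

\subsection{General convex sets}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Xc$ be a compact convex set of positive semidefinite matrices that contains a definite one. There is $n_0=n_0(\Xc)$ such that, in the Bures metric,
\[
\Err_n(\Xc,\sigma)\ge5\cdot10^{-6}\,\sigma\rho(\Xc)/\sqrt n\qquad\text{for all }n\ge n_0 .
\]
The hard objectives are twice continuously differentiable.
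\end{theorem}

The idea is to hide a random linear objective in noise. Linear objectives alone need not be hard, because an algorithm can move its queries to points where the cometric is large, and hence the permitted noise is small. The next lemma lets us fade out the signal at such points.

\begin{lem}[Smooth retraction]\label{lem:retract}
Let $Q\succeq0$ and $\ell(X)=\tr(QX)$. There is a smooth map $\pi$ of the positive semidefinite cone into itself such that
\begin{enumerate}
\item[(a)] $\pi(X)=X$ if $\ell(X)\le300$, and $\ell(\pi(X))\le400$ for all $X\in\Xc$;
\item[(b)] for every symmetric $H$, the function $f=\ip H{\pi(\cdot)}$ satisfies $|\nabla f(X)|_X\le|H|_{\pi(X)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Take a smooth nondecreasing $\omega:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,300]$ and has $\omega(400)\ge\max_\Xc\tr X$. For $X\succeq0$ consider the equation
\[
\lambda=\omega\big(\tr(Q(I+\lambda Q)^{-2}X)\big),\qquad\lambda\ge0 .
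\]
Its right side is nonincreasing in $\lambda$. So it has a unique solution $\lambda(X)$, which is smooth up to the boundary of the cone by the implicit function theorem. Put
\[
\pi(X)=(I+\lambda(X)Q)^{-1}X(I+\lambda(X)Q)^{-1}.
\]
If $\ell(X)\le300$, then $\lambda=0$. Suppose that $X\in\Xc$ and $\ell(\pi(X))>400$. Then $\lambda\ge\tr X>0$, and $Q(I+\lambda Q)^{-2}\preceq I/(4\lambda)$ gives the contradiction $\ell(\pi(X))\le\frac14$. This proves (a).

Let $\Omega$ be an antiderivative of $\omega$. The map $V\mapsto W=(I+\lambda(VV^\top)Q)^{-1}V$ solves
\[
W-V+\omega(\tr W^\top QW)\,QW=0 .
\]
It is therefore the proximal map of the convex function $\frac12\Omega(\tr W^\top QW)$, and so it is nonexpansive in the Frobenius norm. Since $\pi(VV^\top)=WW^\top$, the gradient of $V\mapsto f(VV^\top)$ has norm at most $2\norm{HW}_F=|H|_{\pi(VV^\top)}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
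We may assume $\sigma=1$.

\emph{Step 1: the prior.} By \eqref{eq:rho} there are a random point $Y_0$, with finitely many values and mean $m_0$, and symmetric matrices $G_y$ such that
\[
|G_y|_{m_0}\le1,\qquad\E\ip{G_{Y_0}}{Y_0-m_0}\ge0.9\rho .
\]
Put $\ell(X)=\E|G_{Y_0}|_X^2=\tr(QX)$, where $Q=4\,\E G_{Y_0}^2$. Since $\E\,\ell(Y_0)=\ell(m_0)\le1$, the event $B=\{\ell(Y_0)\le100\}$ has probability at least $0.99$.

Let $Y$ have the law of $Y_0$ given $B$. Put $m=\E Y$ and $H_y=G_y-\E G_Y$. Then $|H_y|_{m_0}\le2$, and
\begin{equation}\label{eq:H}
\E H_Y=0,\qquad\E|H_Y|_X^2\le2\ell(X)\quad(X\succeq0),\qquad|H_y|_m\le3,
\end{equation}
the last by Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:moments},
\[
\Pb(B)\,\E\ip{H_Y}{Y-m}=\E\big[\ip{H_{Y_0}}{Y_0-m_0};B\big]\ge0.9\rho-2\,\E[r(Y_0,m_0);B^c]\ge0.4\rho .
\]
In particular $\E\ip{H_Y}{Y-m}\ge0.4\rho$.

\emph{Step 2: the objectives.} With $\pi$ from Lemma~\ref{lem:retract}, let $f_y(X)=\ip{H_y}{m-\pi(X)}$. For every $X\in\Xc$,
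\begin{equation}\label{eq:f}
\E f_Y(X)=0,\qquad\E|\nabla f_Y(X)|_X^2\le800,\qquad\big(\E f_Y(X)^2\big)^{1/2}\le114\rho .
\end{equation}
The first two statements follow from \eqref{eq:H} and Lemma~\ref{lem:retract}. For the third, note that $f_y(m)=0$ and integrate along the segment from $m$ to $X$. Minkowski's inequality and Lemma~\ref{lem:basic}(c) give the bound $4\rho\sqrt{800}$.

Choose $\delta>0$ with $\delta\norm X_F^2\le100$ on $\Xc$, and let
\[
P(X)=M\big(\ell(X)+\delta\norm X_F^2-200\big)_+^3 .
\]
This function is $C^2$, convex and nonnegative. On $\Xc$ it vanishes where $\ell\le100$. Where $\ell\ge300$, its Hessian is at least $6\cdot10^4M\delta$. Each of the finitely many $f_y$ has a bounded Hessian on $\Xc$, which vanishes where $\ell<300$. So we can fix $M$, independent of $n$, such that all the functions
\[
\Phi_y=\gamma\,(f_y+P),\qquad\gamma=\frac1{40000\sqrt n},
\]
are convex on $\Xc$.

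\emph{Step 3: the oracle.} At $X\in\Xc_+$ let $p=p_y(X)=4\gamma^2|\nabla f_y(X)|_X^2$. The oracle for $\Phi_y$ returns
\[
\gamma\nabla P(X)+(\gamma/p)\nabla f_y(X)\quad\text{with probability }p,\qquad\gamma\nabla P(X)\quad\text{otherwise}.
\]
Choose $n_0$ so that $p\le1$ and $\gamma|\nabla P(X)|_X\le\frac12$ on $\Xc$ whenever $n\ge n_0$. The oracle is unbiased. By Minkowski's inequality its second moment is at most $(\frac12+\frac12)^2=1$.

\emph{Step 4: the error.} Run a given algorithm with all answers equal to $\gamma\nabla P$. Its queries $X_t$ and its output $\hat X$ are then independent of $Y$. Couple this run with the run on $\Phi_Y$, using the same random seed. Let $D$ be the event that the oracle for $\Phi_Y$ ever takes its first branch. Outside $D$ the two runs coincide, and by \eqref{eq:f}
\[
\Pb(D)\le\sum_t\E\,p_Y(X_t)\le3200\,n\gamma^2=2\cdot10^{-6}.
\]
The error is always nonnegative. Since $P(Y)=0$ and $\pi(Y)=Y$, outside $D$ it is at least
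\[
\Phi_Y(\hat X)-\Phi_Y(Y)\ \ge\ \gamma Z,\qquad Z:=f_Y(\hat X)+\ip{H_Y}{Y-m}.
\]
By Step 1 and independence, $\E Z\ge0.4\rho$. By the Cauchy-Schwarz inequality, \eqref{eq:f}, \eqref{eq:H} and Lemma~\ref{lem:moments},
\[
\E[Z;D]\le(114+7.5)\,\rho\sqrt{\Pb(D)}\le0.2\rho .
\]
The expected error, averaged over $Y$, is therefore at least $0.2\gamma\rho=5\cdot10^{-6}\rho/\sqrt n$.
\end{proof}

\subsection{Bounds for every sample size}
On the two most common feasible sets, linear objectives suffice and no threshold $n_0$ is needed.

\begin{theorem}\label{thm:explicit}
Let $\mathcal S_d=\{X\succeq0:\tr X=1\}$ with $d\ge2$. For all $n\ge1$,
\[
\Err_n([L,U],\sigma)\ge\frac{\sigma\,d_W(L,U)}{12\sqrt n},\qquad\Err_n(\mathcal S_d,\sigma)\ge\frac\sigma{16}\min\Big\{1,\sqrt{d/n}\Big\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(a), the segment from $L$ to $U$ has length at most $\norm{U-L}_U\int_0^1t^{-1/2}dt$. So there is $G$ with $|G|_U=1$ and $\ip G{U-L}\ge\frac12d_W(L,U)$. Note that $|G|_X\le1$ on $[L,U]$.

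Let $\Phi_\pm=\pm\gamma\ip G\cdot$ with $\gamma=\sigma/\sqrt{2n}$. The oracle returns $\pm2n\gamma G$ with probability $1/(2n)$, and $0$ otherwise. With probability at least $\frac12$ all answers vanish. At any point, the errors for the two signs sum to at least $\gamma\ip G{U-L}$. So the average error is at least $\gamma\,d_W(L,U)/8$, which proves the first bound.

On $\mathcal S_d$, let $\Phi_i(X)=-\gamma X_{ii}$ with $i$ uniform and $\gamma=\frac\sigma4\min\{1,\sqrt{d/n}\}$. The oracle returns $-(\gamma/p)e_ie_i^\top$ with probability $p=4\gamma^2X_{ii}/\sigma^2$, and $0$ otherwise. Its second moment is $\sigma^2$. Couple with the run in which all answers vanish, as above. Some answer is nonzero with probability at most $4n\gamma^2/(\sigma^2d)\le\frac14$. The output of the all-zero run has $\E\hat X_{ii}=1/d$. So the expected error is at least $\gamma(\frac34-\frac1d)\ge\gamma/4$.
\end{proof}

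\begin{rmk}
\citet{ws19} bound the stochastic gradient almost surely. Even then, $\mathcal S_d$ admits no dimension-free rate. In the last argument take $p=2\gamma\sqrt{X_{ii}}/\sigma$ and $\gamma=\frac\sigma8\min\{1,\sqrt d/n\}$. Then every answer has norm at most $\sigma$. Since $\frac1d\sum_i\sqrt{X_{ii}}\le1/\sqrt d$, the error is again at least $\gamma/4$.
\end{rmk}

\section{Applications}

\subsection{Which constraints give dimension-free rates}
By Corollary~\ref{cor:radius}, every $\Xc\subseteq[0,U]$ has $\rho(\Xc)\le\frac12\sqrt{\tr U}$. Further convex constraints therefore never spoil the dimension-free bound of an interval.

A trace constraint alone is much weaker. The set $\mathcal S_d$ has diameter $\sqrt2$ and lies in $[0,I]$. Taking $Y$ uniform on the matrices $e_ie_i^\top$ shows that
\[
\tfrac12\sqrt{d-1}\le\rho(\mathcal S_d)\le\tfrac12\sqrt d .
\]

For a natural class of sets, a L\"owner bound of small trace is also necessary. On diagonal matrices the Bures metric is a multiple of the Fisher-Rao metric, so the following statement covers that geometry.

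\begin{cor}
Let $\Xc$ consist of diagonal matrices and be closed under decreasing a diagonal entry toward $0$. Let $U$ be the smallest diagonal matrix with $\Xc\subseteq[0,U]$. Then $\frac15\sqrt{\tr U}\le\rho(\Xc)\le\frac12\sqrt{\tr U}$.
\end{cor}
\begin{proof}
Let $Y=U_{ii}e_ie_i^\top\in\Xc$ with probability $U_{ii}/\tr U$. Its mean is $m=U^2/\tr U$, and $\norm Y_m=\frac12\sqrt{\tr U}$. Since $0,m\in\Xc$, Lemma~\ref{lem:basic}(c) gives $\norm m_m=\norm m_{m/2}/\sqrt2\le\sqrt2\rho$. Hence $\rho\ge\frac12\sqrt{\tr U}-\sqrt2\rho$.
\end{proof}

\subsection{Barycenters of matrix-variate Gaussians}
Let $(A,B)$ be drawn from a finite weighted list of pairs of positive definite matrices. Scale the data so that $\tr A=\tr B\le1$ for each pair. Consider
\begin{equation}\label{eq:kron}
\min_{X,Y\succeq0}\ \E\,d_W^2(X\otimes Y,A\otimes B).
\end{equation}
\citet{ws19} proved convexity in the case $X=Y$, $A=B$. \citet{yz} study geodesics and restricted barycenters in the Kronecker model. Let
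\[
\tau=\max\{\E\,F(X,A)F(Y,B):\tr X=\tr Y=1\}\in(0,1].
\]
Any trial pair provides a lower bound on $\tau$. The proof below shows that $\tau^2$ is the trace of the barycenter.

\begin{cor}\label{cor:kron}
Given $\E A$, $\E B$ and a number $0<\tau_0\le\tau$, Algorithm~\ref{alg:fw} solves \eqref{eq:kron} to expected error $192/(\tau_0^2\sqrt n)$ from $n$ sampled gradients. It operates on the factors only.
\end{cor}
\begin{proof}
Define
\[
\phi(X,Y)=\tfrac12(\tr X)^2+\tfrac12(\tr Y)^2+\tr A\,\tr B-2F(X,A)F(Y,B).
\]
We have $\phi\ge d_W^2(X\otimes Y,A\otimes B)$, with equality when $\tr X=\tr Y$. Since the factors can be rescaled, $\Phi=\E\phi$ has the same minimum as \eqref{eq:kron}. By homogeneity, a minimizer $(X,Y)$ of $\Phi$ has $\tr X=\tr Y=\tau$.

The Ando-Lieb theorem states that $(P,Q)\mapsto P^{1/2}\otimes Q^{1/2}$ is jointly concave \citep{ando}. As in \citet{ws19}, apply it to $P=A^{1/2}XA^{1/2}$ and $Q=B^{1/2}YB^{1/2}$ and take the trace. This shows that $\phi$ is convex.

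We next locate a minimizer. Write $X=VV^\top$ with $V$ square. Then $F(X,A)=\max_O\tr(V^\top A^{1/2}O)$ over orthogonal $O$. Freezing the maximizers $O_A$ gives a smooth majorant of $\Phi$, as a function of $V$, that is tight at the minimizer. Its gradient vanishes there, so
\[
\tau V=\E\big[F(Y,B)\,A^{1/2}O_A\big].
\]
Jensen's inequality and $F(Y,B)^2\le\tau$ give $X\preceq\E A/\tau$. Likewise $Y\preceq\E B/\tau$.

Let $\Xc$ be the set of block diagonal matrices $X\oplus Y$ in $[0,U]$, where $U=(\E A\oplus\E B)/\tau_0$. It contains $U/2$, its LO splits over the blocks, and $d_W^2(0,U)\le2/\tau_0$. At a definite point of $\Xc$,
\[
\nabla_X\phi=(\tr X)I-F(Y,B)\,T,\qquad\text{where }T\succ0\text{ solves }TXT=A .
\]
Hence $|\nabla_X\phi|_X\le2(\tr X)^{3/2}+2(\tr Y)^{1/2}\le4\tau_0^{-3/2}$, and the same bound holds for $Y$. Apply Theorem~\ref{thm:fw} with $\sigma^2=32/\tau_0^3$.
\end{proof}

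\section{Discussion}
When convexity is Euclidean and gradient bounds are Riemannian, one geometric quantity determines the stochastic oracle complexity on the Bures manifold. It identifies what the interval constraints of \citet{ws19} contribute beyond compactness: on a L\"owner interval, Euclidean convexity yields the rate that the Riemannian diameter suggests, while on general sets it can cost a factor of order $d$ in samples.

Several questions remain open. The general lower bound requires $n\ge n_0(\Xc)$, and we have no characterization for small $n$ on arbitrary sets. We did not optimize the constants or the $O(n^3)$ LO count, and we do not know whether the optimal rate can be attained efficiently on every set with a linear oracle. Finally, the affine-invariant cometric $\tr(GXGX)$ is not concave in $X$, so that geometry is not covered.

\end{document}
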